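# A SQUARE-ROOT LAW FOR SCREENING PROMPT-CONTROLLED SYNTHETIC DATA WITH ANY SCORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal screening compares a small real sample with one prompt-induced distribution at a time. In practice, one searches a large family of prompts or prompt mixtures and needs a guarantee for whatever the search returns. We show that any single-candidate test can be upgraded to give this guarantee at square-root cost. The sample space and the score are arbitrary. The guarantee covers every alternative against which the test keeps its power under perturbations of size $\varepsilon$ in total variation.

Suppose the test uses $n_0$ real and $N_0$ synthetic observations. Our first result reduces both of its errors to $e^{-\Lambda}$ with $O(n_0\sqrt\Lambda+\Lambda/\varepsilon^2)$ real observations, where repetition would need order $n_0\Lambda$. Our second result concerns all mixtures of $L$ black-box prompts. An adaptive procedure either returns a certified mixture or correctly reports that no mixture equals the target. It uses $n=\widetilde O(n_0\sqrt L+L/\varepsilon^2)$ real observations and $\widetilde O(nN_0/n_0)$ generator calls in total. The first bound cannot be improved in general, and the pair of budgets in the second is optimal up to logarithmic factors.

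## 1 INTRODUCTION

Large language models (LLMs) can imitate survey respondents cheaply, but whether their answers follow the distribution of a target population must be checked against real data. Anonymous (2026) proposes *conformal screening* for this check. Each candidate is a mixture of $L$ profile-conditioned prompts, and it is retained if the score of the real sample is not extreme among synthetic calibration scores. The resulting test is exactly valid for one fixed candidate.

That work leaves three questions open: error control across candidates, adaptive prompt search, and certification that a retained candidate is close to the target. It also reports that its candidate grid grows from 3,003 to 43,758 points when $L$ rises from six to nine.

There is a generic remedy. Repeating a test and taking a majority vote gives error $e^{-\Lambda}$ at order $\Lambda$ times the cost. A fine grid of mixtures requires $\Lambda\approx L$, up to logarithms. This means about $Ln_0$ real observations, and about $L^2N_0$ generator calls even when all candidates share one stored pool per prompt.

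Better bounds are known in particular models. The dependence on $\Lambda$ is sublinear for identity and closeness testing of discrete distributions (Diakonikolas et al., 2018; 2021) and for smooth densities and Gaussian sequences (Gerber et al., 2023). Kim (2026) and *Tilt and Hide* (2026) give recent refinements. For mixtures, Aliakbarpour et al. (2019) treat two components on a finite alphabet, and Gerber & Polyanskiy (2024) study the choice between two simulators. Rezaei et al. (2025) optimize mixtures of many generators for quadratic kernel scores, and Compton et al. (2026) estimate mixtures of known densities. Each analysis relies on the form of its model or statistic. To our knowledge, no improvement on majority voting was known for a general score.

We give such an improvement by turning the test into a learned discriminator. Our contributions are as follows.

- **Square-root amplification.** Any two-sample test can be run simultaneously over a family $\Theta$ with $O(n_0\sqrt{\log|\Theta|}+\log|\Theta|/\varepsilon^2)$ real observations. This also covers arbitrary adaptive search within $\Theta$.
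- **Certified search over all mixtures.** A mixture of $L$ prompts can be found and certified with both budgets multiplied by only $\widetilde O(\sqrt L+L/(n_0\varepsilon^2))$. The procedure does not enumerate a grid.
- **Optimality.** Already for total variation, order $\sqrt L\,N_0$ calls are necessary, and the product of the two budgets must be at least of order $Ln_0N_0$.

Several ingredients come from earlier work. Vadhan (2017) and Kothari & Livni (2018) convert tests into learners by a hybrid argument and boosting, at polynomial cost. We use logistic boosting by filtering (Friedman et al., 2000; Bradley & Schapire, 2007). Conditioning on a failure event follows Marton (1986), and decorrelation by conditioning follows Montanari (2008) and Raghavendra & Tan (2012). The mixture search modifies the multiplicative update of Cesa-Bianchi et al. (2007). The square root arises because conditioning on an event of probability $e^{-\Lambda}$ spoils only about $\sqrt\Lambda$ boosting rounds.

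## 2 PRELIMINARIES

We fix notation and then state what is required of the initial test.

**Notations.** The sample space $\Omega$ is any standard Borel space, such as $\mathbb R^d$ or the set of finite texts. The target is $P$, and $Q$ denotes a candidate. Prompt $\ell$ induces $Q_\ell$, and $Q_\pi=\sum_\ell\pi_\ell Q_\ell$. One *call* returns an independent draw from a chosen prompt or candidate.

We write $Pf=\int f\,dP$, $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors. For a discriminator $H:\Omega\to[-1,1]$, put

$$D(H)=PH-QH,\qquad V(H)=PH^2+QH^2.$$

A *base test* is a measurable map $\phi_0:\Omega^{n_0}\times\Omega^{N_0}\to[0,1]$, with $1\le n_0\le N_0$, giving a probability of rejection. Its power is $\beta(P,Q)=\mathbb E\phi_0$ under $P^{\otimes n_0}\otimes Q^{\otimes N_0}$. We assume

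$$\beta(Q,Q)\le 1/3\quad\text{for every }Q.$$

For every score, the conformal test of Anonymous (2026) at level $\alpha\le1/3$ is a base test. There $N_0$ counts the reference and calibration samples together.

**Definition 1.** Fix $\varepsilon\in(0,1)$. The pair $(P,Q)$ is *robustly detected* if $\beta(P',Q')\ge2/3$ whenever $\mathrm{TV}(P',P)\le\varepsilon$ and $\mathrm{TV}(Q',Q)\le\varepsilon$.

**Remark 1 (From detection to certification).** Suppose a discrepancy $d$ satisfies

$$|d(P,Q)-d(P',Q')|\le \mathrm{TV}(P,P')+\mathrm{TV}(Q,Q'),\tag{1}$$

and the base test has power at least $2/3$ whenever $d\ge\rho$. Then every pair with $d(P,Q)\ge\rho+2\varepsilon$ is robustly detected. A procedure that excludes all robustly detected candidates therefore certifies $d(P,Q)<\rho+2\varepsilon$ for its output.

## 3 AMPLIFIED SCREENING FRAMEWORK

We build a discriminator from the base test, use it to screen one candidate, and then use it to search over mixtures. Given $\Lambda\ge1$, set $A=10^4$ and

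$$w=\frac{n_0}{n_0+N_0},\qquad \bar w=w(1-w),\qquad K=\lceil A\sqrt\Lambda\rceil,$$

$$b=\Big\lceil\frac{A(n_0+K/\varepsilon^2)}{\bar w}\Big\rceil,\qquad \mu=b\bar w,\qquad \gamma=\frac{K}{400\mu}.$$

With $n_\Lambda:=n_0\sqrt\Lambda+\Lambda/\varepsilon^2$, these choices give

$$K\mu\asymp n_\Lambda,\qquad Kb\asymp (N_0/n_0)\,n_\Lambda,\qquad \gamma\asymp\Lambda/n_\Lambda.\tag{2}$$

A *labeled point* is $\xi=(Z,s)$, where $s\sim\mathrm{Bernoulli}(w)$ and $Z$ is drawn from $P$ if $s=1$ and from $Q$ if $s=0$. Its law is denoted by $R$. Its sign is $\sigma=2s-1$ and its weight is $\omega=|s-w|$.

### 3.1 DISCRIMINATOR CONSTRUCTION

Extend the base test to any finite labeled list $\mathcal S=((z_i,s_i))_i$ as follows. Average $\phi_0$ over all ordered choices of $n_0$ entries labeled 1 and $N_0$ entries labeled 0, and return 0 if there are too few of either. Call this symmetric function $\phi$. Let $F(z;y)$ be the mean of $\phi$ when the labels are redrawn independently as $\mathrm{Bernoulli}(y_i)$. Define

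$$\Gamma(\mathcal S)=F(z;s)-F(z;w,\dots,w)\in[-1,1].$$

This measures how much more the test rejects with the actual labels than with random ones.

For $u\in[0,1]$, put $y_i^u=w+u(s_i-w)$. The *weak discriminator* records the effect of labeling one extra point $x$ as real:

$$g_{\mathcal S}(x)=\int_0^1\big[F(z,x;\,y^u,1)-F(z,x;\,y^u,0)\big]\,du\in[-1,1].$$

Given $2Kb$ labeled points, permute them uniformly and cut the first half into $K$ blocks of size $b$. Start from $G_0=0$, and write $H_j=\tanh(G_j/2)$. For $j=1,\dots,K$:

1. Keep each point $(Z,s)$ of block $j$ independently with probability $(1-\sigma H_{j-1}(Z))/2$.
2. Let $\mathcal S_j$ consist of the kept points among the first $b-1$ points of the block, and set $G_j=G_{j-1}+g_{\mathcal S_j}/24$.

The output $\widehat H$ is the mean of $K^{-1}\sum_{j=1}^KH_j$ over the permutation and the thinning coins. It is a symmetric function of the data.

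### 3.2 SCREENING PROCEDURE

The *amplified test* takes $4Kb$ labeled points. It computes $\widehat H$ from the first half. On the second half it computes

$$T=\frac1{2K\mu}\sum_i\omega_i\Big(\sigma_i\widehat H(Z_i)-\tfrac1{32}\widehat H(Z_i)^2\Big).$$

It rejects the candidate if $T\ge\gamma/2$ and retains it otherwise.

### 3.3 SEARCH OVER PROMPT MIXTURES

Fix $L\ge2$ and $\delta\in(0,1)$. Put

$$r=\lceil2A^2(n_0+\varepsilon^{-2})\rceil,\qquad \Lambda=L\log\big(e(1+r)\big)+\log(12/\delta).\tag{3}$$

Let $\Theta$ be the set of probability vectors whose $L$ coordinates are multiples of $1/(Lr)$.

All mixtures share their observations. Take independent unit-rate Poisson processes $\mathcal N_0,\dots,\mathcal N_L$. Attach a real observation to each arrival of $\mathcal N_0$, and a draw from $Q_\ell$ to each arrival of $\mathcal N_\ell$. For $\pi\in\Theta$, run $\mathcal N_0$ at speed $w$ and $\mathcal N_\ell$ at speed $(1-w)\pi_\ell$. The merged arrivals form an i.i.d. labeled sequence for $(P,Q_\pi)$, and the amplified test of $\pi$ reads its first $4Kb$ entries. An observation is acquired only when it is first read.

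The search keeps a weight $W_\ell$ and a capacity $\kappa_\ell$ for each prompt. The capacity limits how far that prompt's observations are read, and a prompt loses half its weight whenever its capacity doubles. Write $|\kappa|=\sum_\ell\kappa_\ell$ and $\eta=1/512$.

**Algorithm 1.** Start from $W_\ell=1$ and $\kappa_\ell=1/L$. For $t=1,2,\dots$:

1. While some $\ell$ has $W_\ell/\sum_jW_j>\kappa_\ell$, double $\kappa_\ell$ and halve $W_\ell$. Then set $\pi_t=W/\sum_jW_j$.
2. If $(t-1)\eta\gamma/8+(|\kappa|-1)/2>\log(4L^2/\delta)$, **abstain**.
3. Round each coordinate of $\pi_t$ up or down to obtain $\tilde\pi_t\in\Theta$. Run the amplified test on $\tilde\pi_t$. If it is retained, **return** $\tilde\pi_t$.
4. Otherwise, let $\widehat H_t$ be that test's discriminator. For every $\ell$, make one fresh call $x_{t\ell}\sim Q_\ell$ and multiply $W_\ell$ by $1+\eta\widehat H_t(x_{t\ell})$.

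## 4 THEORETICAL GUARANTEES

Section 4.1 treats arbitrary finite families, Section 4.2 treats mixtures, and Section 4.3 gives lower bounds. All upper bounds hold in finite samples, with constants that do not depend on $\Omega$ or on the score.

### 4.1 SIMULTANEOUS VALIDITY AND POWER

**Theorem 1 (A test yields a reliable discriminator).** *If $(P,Q)$ is robustly detected, then with probability at least $1-e^{-\Lambda}$,*

$$D(\widehat H)-\tfrac1{16}V(\widehat H)\ge\gamma.$$

The proof is in Appendix A. The construction has only $K\asymp\sqrt\Lambda$ rounds, and the base test may fail with constant probability in each. Nevertheless, the failure probability is $e^{-cK^2}$. This is possible because $\widehat H$ averages over all ways of forming the blocks.

**Theorem 2 (Square-root amplification).** *Let $\{Q_\theta:\theta\in\Theta\}$ be any finite family, let $\delta\in(0,1)$, and set $\Lambda=\log(4|\Theta|/\delta)$. Apply the amplified test to each candidate, using the same labels and the same real observations. With probability at least $1-\delta$, all of the following hold.*

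1. *Every candidate with $\mathsf h^2(P,Q_\theta)\le10^{-4}\gamma$ is retained. In particular, every candidate equal to $P$ is retained.*
2. *Every candidate for which $(P,Q_\theta)$ is robustly detected is rejected.*
3. *At most $Cn_\Lambda$ real observations are used in total, and at most $C(N_0/n_0)n_\Lambda$ calls per candidate.*

The proof is in Appendix B.

**Remark 2 (Adaptive prompt search).** The conclusion holds for the whole family at once, but synthetic data are needed only for the candidates actually examined. These may therefore be chosen in any way, including by an analyst who has read the real sample. For all prompts of length $t$ over a vocabulary $\mathcal V$, the factor multiplying $n_0$ is $O(\sqrt{t\log|\mathcal V|})$ at fixed $\delta$.

### 4.2 CERTIFIED SELECTION OF A MIXTURE

**Theorem 3 (Square-root law for mixtures).** *Let $\Lambda$ be as in Eq. (3), so that $\Lambda=O(L\log(2n_0/\varepsilon)+\log(1/\delta))$. For arbitrary $P,Q_1,\dots,Q_L$, with probability at least $1-\delta$, Algorithm 1 satisfies all of the following.*

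1. *If it returns $\hat\pi$, then $(P,Q_{\hat\pi})$ is not robustly detected. In the setting of Remark 1, $d(P,Q_{\hat\pi})<\rho+2\varepsilon$.*
2. *If some probability vector $\pi^*$ has $\mathsf h^2(P,Q_{\pi^*})\le10^{-4}\gamma$, it does not abstain.*
3. *It uses at most $Cn_\Lambda$ real observations, and at most $C(N_0/n_0)\,n_\Lambda\log(2L/\delta)$ calls summed over all prompts.*

The proof is in Appendix C. Part 1 does not assume that any mixture fits the target. Part 3 can be made a hard limit by abstaining when either budget is exhausted.

When $\sqrt\Lambda\le n_0\varepsilon^2$, the budgets are $\widetilde O(\sqrt L\,n_0)$ and $\widetilde O(\sqrt L\,N_0)$. The average prompt is then called only $\widetilde O(N_0/\sqrt L)$ times. For large $L$, this is too few to run the base test on that prompt even once.

### 4.3 OPTIMALITY

Consider total variation on $k$ symbols, with tolerance $\rho\le\min(k^{-1/4},1/200)$. Chan et al. (2014) give a test that detects distance $\rho/2$ with $O(k^{2/3}\rho^{-4/3}+\sqrt k\rho^{-2})$ observations per sample. We may therefore take $n_0=N_0\asymp\sqrt k/\rho^2$ and $\varepsilon=\rho/4$.

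Even when $Q$ is known to be uniform, error $e^{-\Lambda}$ requires $\Omega((\sqrt{k\Lambda}+\Lambda)/\rho^2)$ real observations (Diakonikolas et al., 2018). Thus both terms of $n_\Lambda$ are needed in Theorem 2. The corresponding statement for mixtures is the following.

**Theorem 4.** *Let $L$ be even and divide $k$, and let $0<\rho\le1/200$. Suppose a procedure on $k$ symbols uses at most $n$ real observations and $N$ adaptive calls. Suppose that, whenever $P$ is a mixture of the prompts, it returns $\hat\pi$ with $\mathrm{TV}(P,Q_{\hat\pi})\le\rho$ with probability at least $4/5$. Then*

$$N\ge c\,\frac{\sqrt{kL}}{\rho^2},\qquad nN\ge c\,\frac{kL}{\rho^4}.$$

The proof is in Appendix D. In the example above, the bounds read $N\gtrsim\sqrt L\,N_0$ and $nN\gtrsim Ln_0N_0$. Up to logarithmic factors, no general method can use fewer calls than Theorem 3. A method with that many calls also cannot use fewer real observations.

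## 5 EXAMPLES

**Downstream tasks.** For any class $\mathcal F$ of $[0,1]$-valued functions, the worst downstream error $\sup_{f\in\mathcal F}|Pf-Qf|$ satisfies Eq. (1). Theorems 2 and 3 therefore transfer every distribution-free two-sample guarantee for such a distance to prompt search. After rescaling, this includes the 1-Wasserstein distance on bounded spaces and the maximum mean discrepancy of bounded kernels.

**Continuous responses.** For distributions on the line, let $d$ be the largest difference in probability over unions of $k$ intervals. Diakonikolas et al. (2015) give a test with $n_0=N_0=O(k^{4/5}\rho^{-6/5}+\sqrt k\rho^{-2})$. A mixture can thus be found and certified to tolerance $\rho$ with

$$\widetilde O\big(\sqrt L\,k^{4/5}\rho^{-6/5}+(\sqrt{kL}+L)\rho^{-2}\big)$$

observations in total, with no further analysis of their statistic.

## 6 CONCLUSION

A guarantee for one candidate, if stable under small perturbations, implies simultaneous and adaptive guarantees at square-root cost. For prompt mixtures, the same square root governs the total number of generator calls.

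The results have limits. We count observations and not the time needed to compute the averages defining $\widehat H$, and our constants are far from practical. Power proved only over a smoothness class does not automatically satisfy Definition 1. Retention is guaranteed only for candidates very close to the target in Hellinger distance. Finally, Theorem 4 leaves room to save real observations by making more calls, and we do not know whether that trade is available for every score.

## REFERENCES

M. Aliakbarpour, R. Kumar, and R. Rubinfeld. Testing mixtures of discrete distributions. *COLT*, 2019.

Anonymous. Distribution-level conformal screening for prompt-controlled LLM synthetic data. Submitted to ICLR 2027, 2026.

J. Bradley and R. Schapire. FilterBoost: Regression and classification on large datasets. *NeurIPS*, 2007.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

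S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

I. Diakonikolas, D. Kane, and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*, 2015.

I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.

J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics*, 2000.

P. R. Gerber, Y. Han, and Y. Polyanskiy. Minimax optimal testing by classification. *COLT*, 2023.

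P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 2024.

I. Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593, 2026.

P. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

P. Rezaei, F. Farnia, and C. T. Li. Be more diverse than the most diverse: Optimal mixtures of generative models via Mixture-UCB bandit algorithms. *ICLR*, 2025.

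*Tilt and Hide: Instance-optimal identity testing at every distance and confidence level.* arXiv:2612.38951, 2026.

S. Vadhan. On learning vs. refutation. *COLT*, 2017.

## A PROOF OF THE DISCRIMINATOR GUARANTEE

Write $\zeta=K/\mu=400\gamma$. The parameter choices give

$$\mu\ge An_0,\qquad \zeta\le\frac{\varepsilon^2}{A},\qquad \sqrt\Lambda\le\frac KA,\qquad \frac{\Lambda}{K\mu}\le\frac{\zeta}{A^2}.\tag{4}$$

For any discriminator $H$, we have $R[\omega\sigma H]=\bar wD(H)$ and $R[\omega H^2]=\bar wV(H)$. Let $f=\omega(\sigma H-aH^2)$ with $0\le a\le1/4$, so that $f^2\le2\omega H^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log R\,e^{\lambda f}\le\bar w\big\{\lambda\big(D(H)-aV(H)\big)+2\lambda^2V(H)\big\},\qquad|\lambda|\le1/2.\tag{5}$$

We also use the following identity for the densities of two finite measures:

$$q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2.\tag{6}$$

### A.1 THE WEAK DISCRIMINATOR

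**Lemma 5.** *For every labeled list $\mathcal S$, the leave-one-out values $g_i=g_{\mathcal S\setminus i}(z_i)$ satisfy*

$$\sum_i\omega_i\sigma_ig_i=\Gamma(\mathcal S),\qquad \sum_i\omega_ig_i^2\le3.$$

**Proof of Lemma 5:** The function $F$ is affine in each $y_i$, and $\phi$ is symmetric. Hence $g_i=\int_0^1\partial_iF(z;y^u)\,du$. Since $dy_i^u/du=\omega_i\sigma_i$, the first identity is the fundamental theorem of calculus.

Under independent $\mathrm{Bernoulli}(y_i)$ labels, the standardized labels are orthonormal. The covariance of the $i$th one with $\phi$ is $\sqrt{y_i(1-y_i)}\,\partial_iF$. Bessel's inequality gives

$$\sum_iy_i(1-y_i)(\partial_iF)^2\le\operatorname{Var}\phi\le1/4.$$

If $s_i=1$, then $y_i^u\ge u$ and $1-y_i^u=(1-u)\omega_i$. If $s_i=0$, then $y_i^u=(1-u)\omega_i$ and $1-y_i^u\ge u$. In both cases, $y_i^u(1-y_i^u)\ge u(1-u)\omega_i$. By Minkowski's inequality,

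$$\Big(\sum_i\omega_ig_i^2\Big)^{1/2}\le\int_0^1\frac{du}{2\sqrt{u(1-u)}}=1.57\ldots<\sqrt3.\qquad\square$$

### A.2 BLOCKS OF A CONDITIONED SAMPLE

**Lemma 6.** *Let $\xi_1,\dots,\xi_{2Kb}$ have an exchangeable law $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|R^{\otimes2Kb})\le\Lambda$. Let $R_t$ be the conditional law of $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$. Let $e_j$ be the expected total variation distance between the conditional law of block $j$, given the earlier blocks, and $R_{(j-1)b}^{\otimes b}$. Then*

$$\mathbb E\,\mathrm{KL}(R_t\|R)\le\frac\Lambda{Kb}\quad(0\le t\le Kb),\qquad\sum_{j=1}^Ke_j\le\sqrt{\Lambda/2}.$$

**Proof of Lemma 6:** Put $a_t=\mathbb E\,\mathrm{KL}(R_t\|R)$. The chain rule gives $\sum_{t<2Kb}a_t\le\Lambda$. For $v\ge t$, exchangeability gives $\mathbb E[R_v\mid\xi_1,\dots,\xi_t]=R_t$. Therefore

$$\mathbb E\,\mathrm{KL}(R_v\|R_t)=a_v-\mathbb E\int\log\frac{dR_t}{dR}\,dR_v=a_v-a_t.$$

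Thus $a_t$ is nondecreasing, and $Kb\,a_{Kb}\le\Lambda$. This proves the first claim.

Let $k_j$ be the expected relative entropy of the conditional law of block $j$ with respect to $R_t^{\otimes b}$, where $t=(j-1)b$. The chain rule gives

$$k_j=\sum_{v=t}^{t+b-1}(a_v-a_t)\le b\,(a_{jb}-a_{(j-1)b}).$$

The sum telescopes, so $\sum_jk_j\le b\,a_{Kb}\le\Lambda/K$. By the inequalities of Pinsker, Jensen and Cauchy–Schwarz,

$$\sum_je_j\le\sum_j\sqrt{k_j/2}\le\sqrt{\Lambda/2}.\qquad\square$$

### A.3 POWER AFTER THINNING

**Lemma 7.** *Let $(P,Q)$ be robustly detected. Suppose $\mathrm{KL}(R'\|R)\le\bar w\varepsilon^2/1000$ and $V(H)\le\varepsilon^2/1000$. Draw $b$ independent points from $R'$ and keep each with probability $(1-\sigma H(Z))/2$. The kept list $\mathcal S$ satisfies $\mathbb E\Gamma(\mathcal S)\ge1/4$.*

**Proof of Lemma 7:** Put $x=\varepsilon/\sqrt{1000}$ and $\nu(\cdot)=R'(Z\in\cdot,\,s=1)/w$. Since $\mathsf h^2\le\mathrm{KL}$, we have $\mathsf h(\nu,P)\le x$. Eq. (6) then gives $\|\nu-P\|_1\le3x$, and so

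$$\|(1-H)\nu-P\|_1\le6x+P|H|\le7x\le\varepsilon/4.$$

The sub-probability law of a kept point labeled 1 is $\frac w2(1-H)\nu$. Its mass is therefore at least $w/4$, and its normalization $P'$ has $\mathrm{TV}(P',P)\le\varepsilon$. In the same way, a point is kept with label 0 with probability at least $(1-w)/4$, and its conditional law $Q'$ has $\mathrm{TV}(Q',Q)\le\varepsilon$.

By Eq. (4), the numbers of kept points with the two labels are binomial with means at least $An_0/4$ and $AN_0/4$. By Chebyshev's inequality, they reach $n_0$ and $N_0$ except with probability $32/A$. Given the labels and the thinning decisions, the kept points are independent with laws $P'$ and $Q'$. Definition 1 yields

$$\mathbb EF(z;s)\ge\tfrac23(1-32/A).$$

Given only the thinning decisions, the kept locations are i.i.d. from one law. With fresh labels, the base test is thus run under its null hypothesis, so $\mathbb EF(z;w,\dots,w)\le1/3$. Subtracting proves the claim. $\square$

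### A.4 COMPLETING THE ARGUMENT

**Proof of Theorem 1:** Let $E$ be the event $D(\widehat H)-V(\widehat H)/16<\gamma$, and suppose that $\mathbb P(E)>e^{-\Lambda}$. Since $E$ is permutation invariant, $\mathbb Q=\mathbb P(\cdot\mid E)$ is exchangeable. Its relative entropy with respect to $R^{\otimes2Kb}$ is $\log(1/\mathbb P(E))<\Lambda$, so Lemma 6 applies.

All expectations below are under $\mathbb Q$, with independent thinning coins. By exchangeability, we may omit the random permutation. Put $D_j=\mathbb ED(H_j)$ and $V_j=\mathbb EV(H_j)$, where $D$ and $V$ still refer to the original $P$ and $Q$. Bars denote averages over $j=1,\dots,K$.

*Step 1: progress in one round.* Let $\psi(x)=\log(1+\tanh(x/2))$. Then

$$\psi'(x)=\frac1{1+e^x}=\frac{1-\tanh(x/2)}2.$$

Because $e^x\psi'(x)$ is increasing, for $|v|\le1$ we have

$$\psi(x+v)-\psi(x)\ge\psi'(x)(1-e^{-v})\ge\psi'(x)(v-v^2).\tag{7}$$

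Use the last point $\xi_*=\xi_{2Kb}$ to define

$$\Psi_j=\bar w^{-1}\,\mathbb E\big[\omega_*\psi(\sigma_*G_j(Z_*))\big],\qquad\Psi_0=0.$$

Neither $G_{j-1}$ nor $G_j$ depends on $\xi_{jb}$ or on $\xi_*$. In computing $\Psi_j-\Psi_{j-1}$, we may therefore replace $\xi_*$ by $\xi_{jb}$. In Eq. (7), the factor $\psi'(\sigma G_{j-1}(Z))$ is then exactly the probability that this point is kept.

Let $\mathcal S_j^+$ be the list of all kept points of block $j$, with leave-one-out values $g_i$. The points of the block, together with their coins, are exchangeable given the earlier blocks. Hence, by Lemma 5,

$$\Psi_j-\Psi_{j-1}\ge\frac1{b\bar w}\,\mathbb E\sum_{i\in\mathcal S_j^+}\omega_i\Big(\frac{\sigma_ig_i}{24}-\frac{g_i^2}{24^2}\Big)\ge\frac1{24\mu}\Big(\mathbb E\Gamma(\mathcal S_j^+)-\frac18\Big).\tag{8}$$

*Step 2: total progress.* Let $B_j$ be the event that $R'=R_{(j-1)b}$ and $H=H_{j-1}$ violate a hypothesis of Lemma 7. This event is determined before block $j$. By Markov's inequality and Lemma 6,

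$$\mathbb Q(B_j)\le\frac{1000}{\varepsilon^2}\Big(\frac\Lambda{K\mu}+V_{j-1}\Big).$$

Replacing the conditional law of the block by $R_{(j-1)b}^{\otimes b}$ changes the mean of $\Gamma$ by at most $2e_j$. Lemma 7 therefore gives

$$\mathbb E\Gamma(\mathcal S_j^+)\ge\tfrac14-2\mathbb Q(B_j)-2e_j.$$

Summing Eq. (8), and using Lemma 6 and $V_0=0$, we obtain

$$\Psi_j\ge\frac1{24\mu}\Big[\frac j8-\sqrt{2\Lambda}-\frac{2000K}{\varepsilon^2}\Big(\frac\Lambda{K\mu}+\bar V\Big)\Big].$$

Averaging over $j$ and applying Eq. (4) yields

$$\bar\Psi\ge\frac\zeta{24}\Big(\frac1{16}-\frac{\sqrt2}A-\frac{2000}{A^3}\Big)-\frac{2000}{24A}\bar V.\tag{9}$$

*Step 3: return to the true distributions.* On $(-1,1]$, we have $\log(1+x)\le x-x^2/4$. Hence $\omega\psi(\sigma G_j)\le f_j:=\omega(\sigma H_j-H_j^2/4)$. Given the first $j$ blocks and their coins, $\xi_*$ has law $R_{jb}$. The variational inequality for relative entropy states that

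$$\lambda R_{jb}f_j\le\mathrm{KL}(R_{jb}\|R)+\log R\,e^{\lambda f_j}.$$

Take $\lambda=1/16$ and use Eq. (5), Lemma 6 and Eq. (4). This gives

$$\Psi_j\le D_j-\frac{V_j}8+\frac{16\zeta}{A^2}.\tag{10}$$

With $A=10^4$, Eqs. (9) and (10) imply $\bar D-\bar V/16\ge\zeta/400=\gamma$. The map $H\mapsto D(H)-V(H)/16$ is concave, so

$$\mathbb E\big[D(\widehat H)-V(\widehat H)/16\big]\ge\gamma.$$

This contradicts $\mathbb Q(E)=1$. $\square$

## B PROOF OF SIMULTANEOUS VALIDITY AND POWER

**Lemma 8.** *For any $(P,Q)$, with probability at least $1-3e^{-\Lambda}$, both of the following hold.*

*(a) If the pair is robustly detected, the amplified test rejects.*

*(b) If the amplified test rejects, then $D(\widehat H)-V(\widehat H)/64\ge\gamma/4$.*

**Proof of Lemma 8:** Condition on $\widehat H$, and abbreviate $D=D(\widehat H)$ and $V=V(\widehat H)$. Apply Chernoff's bound to the $2Kb$ validation points, using Eq. (5) with $a=1/32$ and $\lambda=\pm1/128$. Except with probability $2e^{-\Lambda}$,

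$$\Big|T-\Big(D-\frac V{32}\Big)\Big|\le\frac V{64}+\frac{64\Lambda}{K\mu}\le\frac V{64}+\frac\gamma4.$$

This gives (b). On the event of Theorem 1, it also gives $T\ge3\gamma/4$, which proves (a). $\square$

**Proof of Theorem 2:** Apply Lemma 8 to every candidate and take a union bound. Part 2 follows from (a).

For part 1, write $\mathsf h=\mathsf h(P,Q_\theta)$. Eq. (6) shows that every discriminator satisfies

$$D\le2\mathsf h\sqrt V+\mathsf h^2\le V/64+65\mathsf h^2.$$

When $\mathsf h^2\le10^{-4}\gamma$, this rules out rejection by (b).

The number of real observations is $\mathrm{Binomial}(4Kb,w)$, whose mean lies between $4K\mu$ and $8K\mu$. It exceeds twice its mean with probability at most $e^{-\Lambda}$. Each candidate needs at most $4Kb$ calls, so Eq. (2) gives part 3. The total failure probability is at most $(3|\Theta|+1)e^{-\Lambda}\le\delta$. $\square$

## C PROOF OF THE MIXTURE GUARANTEE

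The first lemma shows that the update controls regret and total capacity together. Write $v_{t\ell}=\widehat H_t(x_{t\ell})$.

**Lemma 9.** *For a probability vector $\pi^*$, put*

$$X_t=\sum_\ell\pi_\ell^*\log(1+\eta v_{t\ell})-\eta\sum_\ell\pi_{t\ell}v_{t\ell}.$$

*At step 2 of any round $t$,*

$$\sum_{s<t}X_s+\frac{|\kappa|-1}2\le\log(2L^2).$$

**Proof of Lemma 9:** A capacity is doubled only when it is below 1. Hence step 1 terminates, and always $\kappa_\ell<2$. It follows that

$$W_\ell=\frac1{L\kappa_\ell}\prod_{s<t}(1+\eta v_{s\ell})\ge\frac1{2L}\prod_{s<t}(1+\eta v_{s\ell}).$$

Doubling $\kappa_\ell$ adds its old value to $|\kappa|$. It also multiplies the total weight by at most $1-\kappa_\ell/2\le e^{-\kappa_\ell/2}$, again with the old value. Step 4 of round $s$ multiplies the total weight by $1+\eta\sum_\ell\pi_{s\ell}v_{s\ell}$. Therefore

$$\sum_\ell W_\ell\le L\exp\Big(\eta\sum_{s<t}\sum_\ell\pi_{s\ell}v_{s\ell}-\frac{|\kappa|-1}2\Big).$$

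Compare the two bounds, take logarithms, and average over $\ell$ with weights $\pi^*$. $\square$

**Proof of Theorem 3:** We have $|\Theta|\le(e(1+r))^L$. Also $1/\gamma\le400(A+1)(n_0+\varepsilon^{-2})$, so

$$\|\pi_t-\tilde\pi_t\|_1\le1/r\le\gamma/32.\tag{11}$$

*Step 1: an event for the shared observations.* Put $M=4Kb$ and $B=1+2\log(4L^2/\delta)$. Let $\mathcal E$ be the event that the following hold.

- The conclusions of Lemma 8 hold for every $\pi\in\Theta$.
- For every $\pi\in\Theta$, the merged process has at least $M$ arrivals by time $2M$.
- $\mathcal N_0(2Mw)\le6Mw$.
- $\sum_{\ell\ge1}\mathcal N_\ell(2M\kappa_\ell)\le6MB$ for every vector $\kappa$ of positive multiples of $1/L$ with $|\kappa|\le B$.

A Poisson variable with mean $x$ is below $x/2$ with probability at most $e^{-x/8}$, and above $3x$ with probability at most $e^{-x}$. The last item involves at most $2^{LB}$ vectors. Since $Mw\ge4\Lambda\ge4L$, a union bound gives

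$$\mathbb P(\mathcal E^c)\le(4|\Theta|+2)e^{-\Lambda}\le\delta/2.$$

Condition on the Poisson processes and their attached observations, and assume $\mathcal E$ holds. Only the fresh calls in step 4 of the algorithm remain random. Part 1 follows from Lemma 8(a).

*Step 2: budgets.* Whenever a test is run, the abstention rule ensures $|\kappa|\le B$. Moreover $\tilde\pi_{t\ell}\le\kappa_\ell$, because $\pi_{t\ell}\le\kappa_\ell$ and $\kappa_\ell$ is a multiple of the grid spacing. Capacities never decrease. Hence all tests together read at most $6Mw$ real and $6MB$ synthetic observations.

The abstention rule also limits the number of rounds to $CB/\gamma$. The fresh calls therefore number at most $CBL/\gamma\le CBn_\Lambda$. Eq. (2) gives part 3.

*Step 3: no false abstention.* Suppose $\mathsf h^2:=\mathsf h^2(P,Q_{\pi^*})\le10^{-4}\gamma$. Consider a round in which the test rejects. Write $H=\widehat H_t$, and let $D$ and $V$ refer to $H$ and the pair $(P,Q_{\tilde\pi_t})$.

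Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, followed by convexity of the exponential:

$$e^{-X_t}\le\frac12\sum_\ell\pi_\ell^*e^{-2\eta v_{t\ell}+2\eta^2v_{t\ell}^2}+\frac12\sum_\ell\pi_{t\ell}e^{2\eta v_{t\ell}}.$$

Applying $e^x\le1+x+x^2$ and averaging over the fresh calls, we obtain $\mathbb E[e^{-X_t}\mid\text{past}]\le1-\eta I_t$, where

$$I_t=Q_{\pi^*}(H-4\eta H^2)-Q_{\pi_t}(H+4\eta H^2).$$

By Eq. (6), replacing $Q_{\pi^*}$ by $P$ changes $I_t$ by at most

$$4\mathsf h\sqrt V+2\mathsf h^2\le V/128+514\mathsf h^2.$$

By Eq. (11), replacing $\pi_t$ by $\tilde\pi_t$ changes it by at most $\gamma/16$. Since $4\eta=1/128$, Lemma 8(b) gives

$$I_t\ge D-\frac V{64}-514\mathsf h^2-\frac\gamma{16}\ge\frac\gamma8.$$

Thus $\exp(t\eta\gamma/8-\sum_{s\le t}X_s)$, stopped when the algorithm stops, is a nonnegative supermartingale starting at 1. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. On that event, Lemma 9 gives

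$$(t-1)\frac{\eta\gamma}8+\frac{|\kappa|-1}2\le\log(2L^2)+\log(2/\delta)$$

in every round. The algorithm therefore does not abstain, which proves part 2. $\square$

## D PROOF OF THE LOWER BOUNDS

We place independent copies of the perturbation of Paninski (2008) on disjoint blocks. For a single block, the product bound is of the type established by Gerber & Polyanskiy (2024).

**Proof of Theorem 4:** Put $J=L/2$, $p=k/L$ and $\tau=200\rho$. Split the alphabet into $J$ blocks of $p$ pairs, and give each pair an independent uniform sign $z_i$. Within a block, let $U^x$ assign probabilities $(1\pm x\tau z_i)/(2p)$ to the two symbols of pair $i$, for $x\in\{-1,0,1\}$.

Each block has two prompts supported on it, and an independent fair bit declares one of them correct. The target is the uniform mixture of the $J$ correct prompts. We use two constructions.

- **(I)** The correct prompt has law $U^0$ and the other has law $U^1$.
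- **(II)** The first prompt has law $U^1$ and the second has law $U^{-1}$.

*Reduction to one block.* In each block, guess that the prompt with the larger returned weight is correct. Let $f,f'$ be the correct and incorrect laws, and let $v,v'$ be their returned weights. The block contributes

$$e=\|(1/J-v-v')f+v'(f-f')\|_1$$

to $\|P-Q_{\hat\pi}\|_1$. Comparing total masses gives $e\ge|1/J-v-v'|$. Since $\|f-f'\|_1\ge\tau$, the triangle inequality then gives $v'\tau\le2e$. A wrong guess has $v'\ge v$, so

$$1/J\le e+2v'\le5e/\tau.$$

When the procedure succeeds, at most a fraction $10\rho/\tau=1/20$ of the guesses are therefore wrong.

Put $a=\lfloor100n/J\rfloor$ and $a'=\lfloor100N/J\rfloor$. At most one percent of the blocks receive more than $a$ real observations, and at most one percent receive more than $a'$ calls. For some fixed block, the probability of a wrong guess or an exceeded limit is thus at most $1/5+1/20+2/100<1/3$.

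All other blocks can be simulated. So this block's bit can be recovered with error below $1/3$ from $a$ draws of its correct law and $a'$ draws of each of its prompts. The laws of these data under the two values of the bit must differ by at least $1/3$ in total variation.

*Construction (I).* The real draws carry no information. For independent sign vectors $z,z'$,

$$1+\chi^2\big(\mathbb E_z(U^1)^{\otimes a'}\,\big\|\,(U^0)^{\otimes a'}\big)=\mathbb E\Big(1+\frac{\tau^2\langle z,z'\rangle}p\Big)^{a'}\le\exp\Big(\frac{a'^2\tau^4}{2p}\Big).$$

Under either value of the bit, the data are within $\frac12\sqrt{\chi^2}$ in total variation of data drawn entirely from $U^0$. Hence $a'^2\tau^4\ge cp$, which gives $N\ge c\sqrt{kL}/\rho^2$.

*Construction (II).* Swapping the two symbols of each pair turns a draw from $U^{-1}$ into a draw from $U^1$. So we may regard the synthetic data as $2a'$ draws from $U^1$. Condition on the pair to which each draw belongs, which is independent of the signs and of the bit $x\in\{-1,1\}$.

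Pair $i$ then contains $a_i$ real signs of mean $x\tau z_i$ and $a_i'$ synthetic signs of mean $\tau z_i$. Let $\nu_\pm$ and $\nu'_\pm$ be the laws of $a_i$ and $a_i'$ independent signs of mean $\pm\tau$. The data in this pair have law

$$\mathbb P_x=\tfrac12\big(\nu_x\otimes\nu'_++\nu_{-x}\otimes\nu'_-\big).$$

Both the sum and the difference factorize:

$$\mathbb P_+\pm\mathbb P_-=\tfrac12(\nu_+\pm\nu_-)\otimes(\nu'_+\pm\nu'_-).$$

Let $\Delta(f,f')=\sum(f-f')^2/(f+f')$, so that $\mathsf h^2\le\Delta\le2\mathsf h^2$. Squared Hellinger distance is subadditive over products, and it is at most $2\tau^2$ between single signs of means $\pm\tau$. Consequently,

$$\mathsf h^2(\mathbb P_+,\mathbb P_-)\le\tfrac12\Delta(\nu_+,\nu_-)\,\Delta(\nu'_+,\nu'_-)\le8a_ia_i'\tau^4.$$

The pairs are conditionally independent given $x$, and $\mathbb E\sum_ia_ia_i'=2aa'/p$. Since $\mathrm{TV}^2\le\mathsf h^2$, we obtain $1/9\le16aa'\tau^4/p$. This gives $nN\ge ckL/\rho^4$. $\square$
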